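\documentclass[a4paper,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{\textbf{Selling Information to an Independent Set:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Do, Han and Li (2024) consider a monopolist who sells Gaussian signals of one
common precision, at personalized prices, to buyers who have quadratic losses
and see their neighbors' signals. They show that under a sufficiently noisy
prior the seller serves a \emph{maximum independent set} of the network. We
derive their theorem, including the optimal precision and prices, from one
elementary inequality and a greedy grouping of the buyers. The proof works
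under the weaker assumption that the prior precision is at most
$\frac12\sqrt{m/\gamma}$, where $m$ is the independence number and $\gamma$ is
the constant marginal cost of precision. No larger bound depending only on $m$
and $\gamma$ is valid.
\end{abstract}

\section{Introduction}

A data vendor competes with her own customers. Whoever buys a data set passes
what he has learned to his contacts, who then have less reason to buy. The
vendor must decide how much data to collect and whom to serve. The two
decisions interact, because the quality of the data determines how far one
sale depresses the prices nearby.

\citet[Theorem 1]{DHL} solve this problem in a quadratic-Gaussian model with
$n$ buyers, prior precision $z_0$, and a single data quality produced at
marginal cost $\gamma$. They prove that if
\begin{equation}\label{eq:old}
z_0<\frac{1}{2\sqrt{\gamma}}\,\frac{n+1}{2n+1},
\end{equation}
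then the seller targets a maximum independent set, and they give the precision
and the prices in closed form.

This paper gives a shorter proof of that theorem. We show that a purchaser's
price, multiplied by one plus the number of his purchasing neighbors, lies
below a fixed affine function of the precision. We then split the purchasers
into at most $m$ groups, where $m$ is the independence number, so that each
group pays no more than this affine function. Its slope is $\gamma/m$, so the
precision cancels when the cost is subtracted. What remains is the optimal
profit, and the case of equality gives the target, the precision and the prices
together.

The argument needs only $z_0\le\frac12\sqrt{m/\gamma}$, which is implied by
\eqref{eq:old}. We also show that this bound is the best possible one in terms
of $m$ and $\gamma$ alone.

\subsection{Related Literature}

Three lines of work bear on this paper. The first and closest is \citet{DHL},
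to whom the model and the characterization are due. Theirs is the only earlier
proof we know of, and it has three stages. When the precision is high, they
improve a non-independent target by dropping a purchaser with the most
purchasing neighbors. This uses the monotonicity of second differences of the
posterior variance and an inequality between rational functions. When the
precision is low, they estimate marginal revenue to show that the seller gains
by raising it. They then optimize over the precision and over the size of an
independent target. Our proof replaces all three stages with a single bound on
profit. It takes no derivatives, does not distinguish high from low precision,
and establishes along the way that an optimal contract exists.

The second line concerns large independent sets. \citet{Caro} and \citet{Wei}
show that a graph with degrees $d_i$ has an independent set of size at least
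$\sum_i 1/(d_i+1)$. Our grouping is taken from the well-known greedy proof of
this bound, which repeatedly deletes a vertex together with its neighbors;
\citet{STY} analyze weighted versions of the procedure. We spell it out and do
not invoke any of these results. \citet{DHL} use the Caro--Wei bound in their
comparison with the socially efficient precision, but not in deriving the
optimal contract. Bounding a concave function by a tangent is also standard.
What we add is Proposition~\ref{prop:line}: one tangent serves for every number
of purchasing neighbors.

Finally, independent sets appear in other models of free riding. In
\citet{BK}, the specialized equilibria of a local public good game correspond
to maximal independent sets. \citet{FKLP} study the pricing of a good that
benefits the purchaser's neighbors, and \citet{EEF} relate the seller's revenue
in that setting to the independence number in order to prove hardness of
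approximation.

\section{Model}

We work in the model of \citet{DHL}. A seller faces buyers $N=\{1,\dots,n\}$,
who are the nodes of an undirected network $G$. Let $N_i$ be the set of
neighbors of $i$, with $i\notin N_i$. An unknown state $\theta$ is normal with
mean $0$ and precision $z_0>0$. Buyer $i$ chooses $a_i\in\mathbb R$ and obtains
$-(a_i-\theta)^2$ less any payment.

A \emph{contract} $C$ consists of a target $M\subseteq N$, a common precision
$z>0$, and a price $p_i\ge0$ for each $i\in M$. Buyers outside $M$ are offered
nothing and pay nothing. Events occur in the following order.
\begin{itemize}
\item[(1)] The seller announces $C$ publicly.
\item[(2)] The buyers in $M$ decide simultaneously whether to purchase. A
purchaser $i$ receives $s_i=\theta+\epsilon_i$, where the errors are normal
with mean $0$ and precision $z$, independent of one another and of $\theta$.
\item[(3)] Every buyer sees the signals of his purchasing neighbors and then
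acts.
\end{itemize}

Call $C$ \emph{feasible} if it is an equilibrium for everyone in $M$ to
purchase. As in \citet{DHL}, the seller chooses among feasible contracts, since
a buyer who declines could have been left out of the target. Her profit is
\[
\pi(C)=\sum_{i\in M}p_i-\gamma z,\qquad \gamma>0,
\]
and a feasible contract is \emph{optimal} if it maximizes this profit. She may
also collect no data and earn zero.

\section{Analysis}

\subsection{Consumer Behavior}

After seeing $d$ signals of precision $z$, a buyer has a normal posterior with
variance $1/(z_0+dz)$. His best action is the posterior mean, so this variance
is his expected loss. One further signal is therefore worth
\begin{equation}\label{eq:price}
p(d,z)=\frac1{z_0+dz}-\frac1{z_0+(d+1)z}
      =\frac{z}{(z_0+dz)\,(z_0+(d+1)z)} .
\end{equation}
Let $m_i=|M\cap N_i|$. If buyer $i\in M$ alone declines, he still sees $m_i$
signals. This proves the following lemma.

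\begin{lemma}\label{lem:feasible}
A contract is feasible if and only if $p_i\le p(m_i,z)$ for every $i\in M$.
\end{lemma}

\subsection{Optimal Contract}

\begin{definition}
A set of buyers is \emph{independent} if it contains no pair of neighbors. The
largest size of such a set is the \emph{independence number} of $G$, denoted by
$m$ throughout. An independent set of size $m$ is a \emph{maximum independent
set}.
\end{definition}

Suppose that the cost of the data is split into $m$ equal shares, so that each
share has marginal cost $\gamma/m$. Put
\[
\lambda=\sqrt{\frac{\gamma}{m}},\qquad
\ell(x)=\frac1{z_0}-2\lambda+\lambda^2(z_0+x).
\]
When $\lambda z_0<1$, the line $\ell$ is the tangent of slope $\gamma/m$ to
$p(0,\cdot)$, the willingness to pay of a buyer with no purchasing neighbor.
Under a noisy prior, the same line controls all other buyers as well.

\begin{proposition}\label{prop:line}
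Suppose $z_0\le\frac12\sqrt{m/\gamma}$. For every integer $d\ge0$ and every
$z>0$,
\[
(d+1)\,p(d,z)\le\ell(z),
\]
with equality if and only if $d=0$ and $z=1/\lambda-z_0$.
\end{proposition}

Consider a group made up of one purchaser and some of his purchasing neighbors,
none of whom pays more than he does. By Proposition~\ref{prop:line}, the whole
group pays at most $\ell(z)$. Every target can be divided into at most $m$ such
groups, and this yields the main result.

\begin{theorem}\label{thm:main}
Let $G$ have independence number $m$, and suppose
$z_0\le\frac12\sqrt{m/\gamma}$. A contract is optimal if and only if
\begin{itemize}
\item[(i)] its target $M$ is a maximum independent set, and
\item[(ii)] $z=\sqrt{\dfrac m\gamma}-z_0$, and
$p_i=\dfrac1{z_0}-\sqrt{\dfrac\gamma m}$ for every $i\in M$.
\end{itemize}
The optimal profit is $\Pi=\dfrac m{z_0}-2\sqrt{\gamma m}+\gamma z_0$.
\end{theorem}

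\begin{remark}
Since $\frac{n+1}{2n+1}<1\le\sqrt m$, condition \eqref{eq:old} implies our
assumption on every network. Hence Theorem~\ref{thm:main} contains Theorem~1 of
\citet{DHL}.
\end{remark}

The next result, which is not used in the proof of the theorem, shows that the
constant $\frac12$ cannot be increased for any $m$. With a more precise prior,
a seller facing large cliques does better by selling a weak signal to everyone
than by serving any independent set.

\begin{proposition}\label{prop:sharp}
Fix $m\ge1$, $\gamma>0$ and $z_0>\frac12\sqrt{m/\gamma}$. Let $G$ be the
disjoint union of $m$ complete networks with $k$ buyers each, so that its
independence number is $m$. If $k$ is sufficiently large, no contract with an
independent target is optimal.
\end{proposition}

\section{Conclusion}

When $z_0\le\frac12\sqrt{m/\gamma}$, the seller's revenue from any feasible
contract is at most $m\ell(z)$, a line parallel to her cost. The contracts that
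reach this line are exactly those identified by \citet{DHL}. Our bound on $z_0$
is sharp over the class of networks with independence number $m$, although the
characterization may persist beyond it on a particular network. We do not
determine the optimal contract in that range, nor when buyers can be offered
different precisions.

\section*{Appendix: Proofs}

\paragraph{Proof of Proposition \ref{prop:line}.}
For every $x>0$,
\begin{equation}\label{eq:square}
\ell(x)-p(0,x)=\frac{\bigl(1-\lambda(z_0+x)\bigr)^2}{z_0+x}\ge0 .
\end{equation}
This settles $d=0$, including the case of equality. The assumption on $z_0$
says that $1/z_0-2\lambda\ge0$, so $\ell(z)>\lambda^2z_0$. For $d\ge1$,
\eqref{eq:price} and \eqref{eq:square} now give
\[
(d+1)\,p(d,z)=\frac{z_0\,p(0,z+dz)}{z_0+dz}
\le\frac{z_0\,\ell(z+dz)}{z_0+dz}
=\frac{z_0\,\ell(z)+dz\cdot\lambda^2z_0}{z_0+dz}<\ell(z).
\]
\hfill\qedsymbol

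\paragraph{Proof of Theorem \ref{thm:main}.}
Since $m\lambda^2=\gamma$, we have for every $z$
\begin{equation}\label{eq:const}
m\,\ell(z)-\gamma z=\Pi=\frac{m}{z_0}(1-\lambda z_0)^2 .
\end{equation}
A contract satisfying (i) and (ii) has $z=1/\lambda-z_0>0$, $m_i=0$ and
$p_i=p(0,z)=\ell(z)$ for all $i\in M$. It is therefore feasible and earns
$\Pi>0$.

Now take any feasible contract. Choose a buyer in $M$ with the highest price,
call him a \emph{leader}, and set him aside with his neighbors in $M$ as one
group. Repeat among the remaining members of $M$ until none is left, keeping
the prices $p_i$ and the numbers $m_i$ at their original values. No leader is a
neighbor of an earlier one, so the set $I$ of leaders is independent and
$|I|\le m$. The group of leader $i$ has at most $m_i+1$ members, each paying at
most $p_i$. By Lemma~\ref{lem:feasible}, Proposition~\ref{prop:line} and
$\ell(z)>0$,
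\[
\sum_{j\in M}p_j\le\sum_{i\in I}(m_i+1)\,p_i
\le\sum_{i\in I}(m_i+1)\,p(m_i,z)\le|I|\,\ell(z)\le m\,\ell(z).
\]
Hence $\pi(C)\le\Pi$ by \eqref{eq:const}.

If $\pi(C)=\Pi$, all four inequalities are equalities. The fourth gives
$|I|=m$. The third gives $z=1/\lambda-z_0$ and $m_i=0$ for every leader, so
each group is a singleton and $M=I$. The second then gives
$p_i=p(0,z)=1/z_0-\lambda$ for all $i\in M$. Thus (i) and (ii) hold.
\hfill\qedsymbol

\paragraph{Proof of Proposition \ref{prop:sharp}.}
Here $\lambda z_0>\frac12$. A contract with an independent target earns at most
$m\,p(0,z)-\gamma z$. If $\lambda z_0\le1$, this is at most
$m(1-\lambda z_0)^2/z_0$ by \eqref{eq:square} and \eqref{eq:const}, which hold
for every $z_0>0$. If $\lambda z_0>1$, it is negative, because
$p(0,z)<z/z_0^2<\lambda^2z$. In either case the profit is bounded by a constant
that is smaller than $m/(4z_0)$ and does not depend on $k$.

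Let the seller instead serve all $mk$ buyers, with precision $z=z_0/k$ and price
$p(k-1,z)$. This contract is feasible, and by \eqref{eq:price} it earns
\[
\frac{m}{2z_0\,(2-1/k)}-\frac{\gamma z_0}{k},
\]
which tends to $m/(4z_0)$ as $k\to\infty$. For large $k$ it therefore earns more
than every contract with an independent target. \hfill\qedsymbol

\end{document}
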